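# On the rank of blossom inequalities for natural split cuts and matrix cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *natural split cuts* of Caprara and Letchford come from disjunctions on rows of the original formulation. They can be separated in polynomial time, but they miss some blossom inequalities. We determine by how much. For the degree formulation of matching in $K_n$, a blossom inequality on $2k+1$ vertices needs exactly $k^2$ rounds of natural split cuts whenever $n\ge 4k+2$.

We also prove that it needs exactly $k^2$ rounds of Lovász–Schrijver *matrix cuts* (without the semidefinite constraint), for every $n\ge 2k+1$. This matches the upper bound of Goemans and Tunçel, whereas the earlier lower bounds known to us are linear in $k$. In contrast, $2k-1$ rounds suffice when the two classes are used alternately.

**Key words.** cutting planes – split cuts – lift-and-project – rank – matching polytope

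## 1. Introduction

Caprara & Letchford [3] showed that separating split cuts is strongly $\mathcal{NP}$-hard. Their paper also discusses three general classes that can be separated in polynomial time: the *lift-and-project cuts* of Balas, Ceria & Cornuéjols [2], the *matrix cuts* of Lovász & Schrijver [8], and their own *natural split cuts*, whose disjunctions use the left hand side of an original constraint.

Natural split cuts can be very effective. For the subtour formulation of the travelling salesman problem they include every $\{0,\frac12\}$-cut [3, Theorem 3]. Caprara & Letchford remark that the analogous statement fails for the *blossom inequalities* of Edmonds [5]. One may still hope that a few rounds of tractable cuts recover a blossom inequality, which is after all a single $\{0,\frac12\}$-cut.

For a blossom on $2k+1$ vertices there is an obvious way to use $k^2$ rounds: convexify, one at a time, $k^2$ edges whose removal leaves a bipartite graph. We show that natural split cuts cannot save even one of these rounds in $K_n$, provided that $n\ge4k+2$. The same method, with one more ingredient, shows that matrix cuts cannot save a round for any $n\geq 2k+1$. This determines the Lovász–Schrijver rank of the matching relaxation of $K_n$, for which, to our knowledge, only a linear lower bound and a quadratic upper bound were available.

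Two positive results mark the limits of these bounds. Alternating the two classes reduces the number of rounds to at most $2k-1$. When the blossom spans the whole graph, $3k$ rounds of natural split cuts suffice.

Section 2 defines the three closures. Section 3 reviews earlier work and proves the lower bounds. Section 4 contains the positive results, and Section 5 some closing remarks.

All graphs are simple. For $G=(V,E)$ and $S\subseteq V$, the sets $E(S)$ and $\delta(S)$ consist of the edges with two ends and with one end in $S$, respectively. We write $x(F)$ for $\sum_{e\in F}x_e$, identify matchings with their incidence vectors, and put

$$P(G):=\{x\in\mathbb R^E_+ : x(\delta(v))\le1\ \ \forall v\in V\},\qquad Q(G):=\{x\in\mathbb R^E_+ : x(\delta(v))=1\ \ \forall v\in V\}.$$

A blossom inequality of *order* $k\ge1$ is $x(E(S))\le k$, where $|S|=2k+1$. A *non-edge* is a pair of distinct non-adjacent vertices. The number of non-edges of $G$ is $m(G)$, and the number containing $u$ or $v$ is $m(u,v)$.

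## 2. Three closures and their basic properties

Let $K\subseteq[0,1]^E$ be a polytope.

**Definition 1.** *For $e\in E$ let $K_e:=\operatorname{conv}\{x\in K:x_e\in\{0,1\}\}$. The* lift-and-project closure *of $K$ is $L(K):=\bigcap_{e}K_e$.*

This operator is often denoted by $N_0$. For the system defining $P(G)$, the only natural disjunctions that remove any point are $(x_e\le0)\vee(x_e\ge1)$ and $(x(\delta(v))\le0)\vee(x(\delta(v))\ge1)$.

**Definition 2.** *The* natural split closure *of $K\subseteq P(G)$ is*

$$D(K):=L(K)\cap\bigcap_{v\in V}\operatorname{conv}\{x\in K:x(\delta(v))\in\{0,1\}\}.$$

When $D$ is iterated, all earlier cuts are retained, but the disjunctions remain those of the original system.

**Definition 3.** *Let $h$ be affine. The inequality $h\ge0$ is a* matrix cut *for $K$ if there are affine functions $a_e,b_e$, non-negative on $K$, such that*

$$h(x)=\sum_{e\in E}\big(x_e\,a_e(x)+(1-x_e)\,b_e(x)\big)\qquad\text{for all }x\in\{0,1\}^E.\tag{1}$$

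*The set of points satisfying all matrix cuts is $N(K)$.*

This is the usual inequality description of the operator $N$ of [8]. The matrix cuts form a finitely generated cone containing the positive constants. So, by Farkas' lemma, every inequality valid for a non-empty $N(K)$ is a matrix cut.

All three operators are monotone and keep the 0-1 points of $K$. The *$L$-rank* of an inequality with respect to $K$ is the least $t$ for which it is valid for $L^t(K)$. The *$D$-rank* and *$N$-rank* are defined in the same way.

**Proposition 1** (see [2, 6])**.** *With respect to $P(K_n)$, a blossom inequality of order $k$ has $L$-rank, $D$-rank and $N$-rank at most $k^2$.*

*Proof.* Clearly $D(K)\subseteq L(K)$. If $h\ge0$ on $K_e$, then $h+M(1-x_e)$ and $h+Mx_e$ are non-negative on $K$ for large $M$. Using them as $a_e$ and $b_e$ in (1) gives $N(K)\subseteq L(K)$.

Now divide $S$ into parts of sizes $k$ and $k+1$, and let $J$ consist of the $k^2$ edges inside the parts. Fractional matchings of bipartite graphs are convex combinations of matchings. Hence every point of $P(K_n)$ that is integral on $J$ satisfies the blossom inequality. By sequential convexification [2], $L^{|J|}(P(K_n))$ lies in the convex hull of these points. □

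We will often pass from one graph to another. Call an affine map $\iota:\mathbb R^{E'}\to\mathbb R^E$, with $E'\neq\emptyset$, a *literal map* if each of its coordinates is $0$, $1$, $x'_f$ or $1-x'_f$ for some $f\in E'$. The following property is standard; compare Cook & Dash [4].

**Lemma 1.** *If $\iota$ is a literal map and $\iota(K')\subseteq K$, then $\iota(L^t(K'))\subseteq L^t(K)$ and $\iota(N^t(K'))\subseteq N^t(K)$ for all $t$.*

*Proof.* It suffices to take $t=1$. If coordinate $e$ of $\iota$ is constant, then $\iota(K')\subseteq K_e$. If it is $x'_f$ or $1-x'_f$, then $\iota(K'_f)\subseteq K_e$. This proves the first inclusion.

For the second, substitute $x=\iota(x')$ in (1), and rewrite each multiplier that becomes $1$ as $x'_f+(1-x'_f)$ for some $f$. This shows that $h\circ\iota\ge0$ is a matrix cut for $K'$. □

## 3. Lower bounds

### 3.1. Known results

Consider the blossom inequality of order $k$ with respect to $P(K_{2k+1})$. Stephen & Tunçel [13] proved that its rank is $k$ for the semidefinite operator $N_+$. Mathieu & Sinclair [9] proved that its Sherali–Adams rank is $2k-1$, so its $N$-rank is at least $2k-1$. Goemans & Tunçel [6, Section 3.1] give $k^2$ as its $L$-rank and as an upper bound on its $N$-rank. Aguilera, Bianchi & Nasini [1] obtained the value $k^2$ for the procedure that convexifies one variable per step. Lower bounds for these last two procedures do not carry over to the stronger operators $D$ and $N$. Indeed, Proposition 3 below shows that the $D$-rank in this very setting is at most $3k$.

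For natural split cuts, $t$ rounds have an extended formulation of size $n^{O(t)}$. Rothvoss's exponential bound [12] therefore implies that $\Omega(n/\log n)$ rounds are needed to reach the matching polytope of $K_n$. We know of no earlier superlinear bound.

### 3.2. Hamiltonian graphs of odd order

Both of our proofs are inductions over Hamiltonian graphs, with potential $k^2-m(G)$. Call an edge of a Hamiltonian graph *forced* if it belongs to every Hamiltonian cycle. Part (b) of the next lemma is a special case of a theorem of Pulleyblank & Edmonds [11], and part (c) is Ore's exchange argument [10].

**Lemma 2.** *Let $H$ have $2k+1\ge3$ vertices and a Hamiltonian cycle $C$.*

*(a) Each chord of $C$ lies in a matching of size $k$ whose other edges belong to $C$.*

*(b) An affine function that vanishes at all matchings of size $k$ is a multiple of $k-x(E(H))$.*

*(c) If $uv$ is forced, then at least $2k-2$ non-edges of $H$ contain $u$ or $v$.*

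*Proof.* (a) Removing the ends of the chord from $C$ leaves two paths, exactly one of which has an odd number of vertices. Take a maximum matching in each.

(b) Let $M_v$ be the matching of size $k$ in $C$ that misses $v$. The degree vectors of these matchings are linearly independent, so the $M_v$ span $\mathbb R^{E(C)}$. Together with the matchings in (a), they span $\mathbb R^{E(H)}$. Subtract a multiple of $k-x(E(H))$ from the given function to remove its constant term. The result is linear and vanishes on a spanning set.

(c) Write $C-uv$ as a path $v=w_1,\dots,w_{2k+1}=u$. For $2\le i\le2k-1$, at least one of $uw_i$ and $vw_{i+1}$ is a non-edge. Otherwise $w_1\cdots w_i\,w_{2k+1}\cdots w_{i+1}\,w_1$ would be a Hamiltonian cycle avoiding $uv$. These $2k-2$ non-edges are distinct. □

We use two reductions. The first is *deletion* of an edge $e$, whose literal map sets $x_e=0$. The second removes two vertices.

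**Definition 4.** *Let $p,u,v,q$ be four distinct consecutive vertices on a cycle of $G$. Put $\eta=0$ if $pq$ is an edge and $\eta=1$ otherwise. The* shortcut *at $uv$ is the graph $G'$ obtained from $G-u-v$ by adding $pq$ if it is absent.*

The cycle becomes a cycle of $G'$ with two fewer vertices, provided that its length was at least five. Also,

$$m(G')=m(G)-m(u,v)-\eta.\tag{2}$$

The literal map of the shortcut sets $x_{uv}=1$ if $\eta=0$. If $\eta=1$, it sets $x_{pu}=x_{vq}=x'_{pq}$ and $x_{uv}=1-x'_{pq}$. In both cases the other edges at $u$ and $v$ get the value zero, and the remaining coordinates are copied. The map gives $u$ and $v$ degree one and preserves all other degrees. Hence it sends $P(G')$ into $P(G)$ and $Q(G')$ into $Q(G)$, and it raises the sum of the coordinates by one.

### 3.3. Natural split cuts

Disjunctions on degrees have no effect on a face where all degrees are fixed at $0$ or $1$. We therefore study lift-and-project cuts on $Q(G)$.

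**Theorem 1.** *Let $k\ge1$. Suppose that the vertices of $G$ are partitioned into sets $S$ and $R$, each of odd size at least $2k+1$ and each inducing a Hamiltonian graph. Then the $L$-rank of $x(\delta(S))\ge1$ with respect to $Q(G)$ is at least $k^2-m(G)$.*

*Proof.* We use induction on the number of edges, for all $k$ simultaneously. Fix Hamiltonian cycles $C_S$ and $C_R$ of the two sides. Put $g:=x(\delta(S))-1$ and $m:=m(G)$, and let $r$ be the rank of $g\ge0$.

The point $z\in Q(G)$ with value $\frac12$ on both cycles and $0$ elsewhere has $g(z)=-1$, so $r\ge1$. Suppose for a contradiction that

$$r\le k^2-m-1.\tag{3}$$

Then $k\ge2$, so both cycles have length at least five.

*Claim 1.* Every edge $uv$ of $C_S$ or $C_R$ satisfies $m(u,v)+\eta\le2k-2$.

The shortcut at $uv$ satisfies the hypotheses with $k-1$ in place of $k$, and its literal map preserves $g$. By Lemma 1, induction and (2),

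$$r\ge(k-1)^2-m+m(u,v)+\eta.$$

Comparison with (3) proves the claim. In particular, every vertex has a neighbour on the other side.

*Claim 2.* Let $K:=L^{r-1}(Q(G))$. For every edge $e$, the polytope $K_e$ contains a point $z^e$ with $g(z^e)<0$.

Suppose first that $e$ joins the two sides, or is not forced in its own side. Then $G-e$ satisfies the hypotheses, and its inequality has rank at least $k^2-m-1\ge r$. Lemma 1 gives a point of $K$ with $x_e=0$ and $g<0$.

Now suppose that $e=uv$ is forced in its side. It then lies on $C_S$ or $C_R$. Lemma 2(c) and Claim 1 give $m(u,v)=2k-2$ and $\eta=0$. The inequality for the shortcut has rank at least $(k-1)^2-m+2k-2=k^2-m-1\ge r$. Since $\eta=0$, Lemma 1 gives a point of $K$ with $x_e=1$ and $g<0$.

*Claim 3.* Let $\mathcal A$ be the solution set of the degree equations, and let $\mathcal T$ be the set of perfect matchings with exactly one edge in $\delta(S)$. Then the affine hull of $\mathcal T$ is $\{x\in\mathcal A:g(x)=0\}$.

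For each vertex $v$, let $M_v$ be the maximum matching of its own cycle that misses $v$. For each edge $vw\in\delta(S)$ we have $M_v\cup M_w\cup\{vw\}\in\mathcal T$, so $\mathcal T\neq\emptyset$.

Let $h$ be affine and zero on $\mathcal T$. We must show that $h$ is a multiple of $g$ on $\mathcal A$. The incidence matrix of an odd cycle is nonsingular. After adding multiples of the degree equations, we may thus assume that $h$ has zero coefficients on both cycles.

Take a chord $f$ of either cycle and the matching $M$ given by Lemma 2(a). Let $v$ be the vertex of that side missed by $M$, and let $w$ be a neighbour of $v$ on the other side. Comparing $M\cup M_w\cup\{vw\}$ with $M_v\cup M_w\cup\{vw\}$ shows that $f$ has coefficient zero. The matchings $M_v\cup M_w\cup\{vw\}$ then show that the coefficient of each edge of $\delta(S)$ is minus the constant term. This proves the claim.

To finish, let $x^0$ be the barycentre of $\mathcal T$. By Claims 2 and 3, each $K_e$ contains the pyramid $\operatorname{conv}(\mathcal T\cup\{z^e\})$. This pyramid is full-dimensional in $\mathcal A$, lies on the side $g\le0$, and has $x^0$ in the relative interior of its base. For all sufficiently small $\varepsilon>0$, the point $x^0+\varepsilon(z-x^0)$ therefore belongs to every $K_e$. It lies in $L^r(Q(G))$ and violates $g\ge0$, contrary to the definition of $r$. □

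The last step uses the familiar principle that a facet implied by an intersection of finitely many relaxations is implied by one of them. For deletion and subdivision arguments in the related setting of stable sets, see Lipták & Tunçel [7].

**Corollary 1.** *If $n\ge4k+2$, every blossom inequality of order $k$ has $D$-rank exactly $k^2$ with respect to $P(K_n)$.*

*Proof.* Choose a set $R$ of $2k+1$ vertices outside $S$. Let $Q$ be the face of $P(K_n)$ on which the vertices of $S\cup R$ have degree one and all others have degree zero. It is a copy of $Q(K_{4k+2})$. The operators $D$ and $L$ agree on subsets of $Q$, so $L^t(Q)\subseteq D^t(P(K_n))$. On $Q$, the blossom inequality is equivalent to $x(\delta(S))\ge1$. Apply Theorem 1 and Proposition 1. □

**Corollary 2.** *For $n\ge6$, the number of rounds of natural split cuts needed to obtain the matching polytope from $P(K_n)$ lies between $\lfloor(n-2)/4\rfloor^2$ and $\lfloor(n-1)/2\rfloor^2$. For even $n\geq 6$, exactly $\lfloor(n-2)/4\rfloor^2$ rounds are needed to obtain the perfect matching polytope from $Q(K_n)$.*

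*Proof.* Both polytopes are obtained by adding the blossom inequalities [5]. On $Q(K_n)$ with $n$ even, complementary odd sets give equivalent inequalities, so sets with $|S|\le n/2$ suffice. The upper bounds now follow from Proposition 1. The lower bounds follow from Corollary 1 and Theorem 1 with $k=\lfloor(n-2)/4\rfloor$. □

### 3.4. Matrix cuts

The pyramid argument does not apply to $N$, because (1) combines many edges in a single derivation. What the induction will show is that only one of the two terms in (1) is usable for each edge. We first describe when such a one-sided derivation is possible on an odd cycle.

Let $C$ be a cycle of length $\ell=2k+1\ge5$ with consecutive edges $e_i$, $i\in\mathbb Z_\ell$, and write $y_i$ for $x_{e_i}$.

**Lemma 3.** *Let $Z\subseteq\mathbb Z_\ell$. Suppose that, at every matching of $C$,*

$$k-\sum_i y_i=\sum_{j\in Z}(1-y_j)\,b_j(y)+\sum_{j\notin Z}y_j\,a_j(y),\tag{4}$$

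*where the $a_j$ and $b_j$ are affine and non-negative at all matchings of $C$. Then there is an index $j$ such that $j,j-1,\dots,j-k+1\in Z$ and $j+2\notin Z$.*

*Proof.* Consider first a path with $2t\ge2$ edges and variables $z_1,\dots,z_{2t}$. Its matching polytope is defined by $z_i\ge0$ and $z_i+z_{i+1}\le1$. An affine function that is non-negative on this polytope is a non-negative combination of these slacks and the constant $1$. If it vanishes at all matchings of size $t$, only slacks with the same property can occur. These are

$$1-z_1-z_2,\quad 1-z_3-z_4,\quad\dots,\quad 1-z_{2t-1}-z_{2t}.$$

Every term on the right of (4) vanishes at all matchings of size $k$. For $j\in Z$, apply the observation to $b_j$ with $y_j=0$, on the path $e_{j+1},\dots,e_{j+2k}$. For $j\notin Z$, apply it to $a_j$ with $y_j=1$ and $y_{j\pm1}=0$, on the path $e_{j+2},\dots,e_{j+2k-1}$.

Put $\lambda_j:=1-y_j$ for $j\in Z$ and $\lambda_j:=y_j$ otherwise. At every matching of $C$ we obtain

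$$k-\sum_i y_i=\sum_j\sum_{d=1}^{\ell-2}c(j,d)\,\lambda_j\,(1-y_{j+d}-y_{j+d+1}),\tag{5}$$

where $c(j,d)\ge0$ and

$$c(j,d)>0\ \Longrightarrow\ (j\in Z\text{ and }d\text{ is odd})\ \text{ or }\ (j\notin Z\text{ and }d\text{ is even}).\tag{6}$$

For $2\le d\le\ell-2$, the edges $e_j$ and $e_{j+d}$ are disjoint. Evaluating (5) at the four subsets of $\{e_j,e_{j+d}\}$ shows that the coefficient of $y_jy_{j+d}$ on the right is zero. With $\sigma_j:=1$ for $j\in Z$ and $\sigma_j:=-1$ otherwise, this says

$$\sigma_j\big[c(j,d-1)+c(j,d)\big]+\sigma_{j+d}\big[c(j+d,\ell-d-1)+c(j+d,\ell-d)\big]=0.\tag{7}$$

If the first bracket is positive, then so is the second, and exactly one of $j$ and $j+d$ belongs to $Z$. Since $\ell$ is odd, (6) determines which term of the second bracket is positive. Using (7) with $d+1$ and with $d$, respectively, we get

$$c(j,d)>0,\ d\le\ell-3\ \Longrightarrow\ c(j+d+1,\ell-d-2)>0,\tag{8}$$

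$$c(j,d)>0,\ d\ge2\ \Longrightarrow\ c(j+d,\ell-d)>0.\tag{9}$$

Suppose that $c(j,d)>0$. If $d\ge3$, then (9) followed by (8) gives $c(j+1,d-2)>0$. If $d\le\ell-4$, then (8) followed by (9) gives $c(j-1,d+2)>0$.

Setting $y=0$ in (5) shows that $c(j,d)>0$ for some $j$ and some odd $d$. Decreasing $d$ repeatedly, we find an index $j$ with $c(j,1)>0$. Increasing it again gives $c(j-i,2i+1)>0$ for $0\le i\le k-1$, so these indices $j-i$ belong to $Z$. Finally, (8) gives $c(j+2,\ell-3)>0$. As $\ell-3$ is even, $j+2\notin Z$. □

**Theorem 2.** *Let $G=(V,E)$ be a Hamiltonian graph on $2k+1\ge3$ vertices. The $N$-rank of $x(E)\le k$ with respect to $P(G)$ is at least $k^2-m(G)$.*

*Proof.* We use induction on $|E|$. Fix a Hamiltonian cycle $C=v_0v_1\cdots v_{2k}v_0$ and put $e_i:=v_iv_{i+1}$. Let $g:=k-x(E)$ and $m:=m(G)$, and let $r$ be the rank of $g\ge0$. The point with value $\frac12$ on $C$ and $0$ elsewhere shows that $r\ge1$. Suppose that $r\le k^2-m-1$. Then $k\ge2$.

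*Claim 1.* If $e_i$ is forced, then $v_{i-1}v_{i+2}\in E$. Moreover, $G-v_i-v_{i+1}$ is Hamiltonian, and its blossom inequality of order $k-1$ has rank at least $r$.

Let $r'$ be the rank of the blossom inequality of order $k-1$ for the shortcut at $e_i$. By Lemma 1, induction, (2) and Lemma 2(c),

$$r\ \ge\ r'\ \ge\ (k-1)^2-m+(2k-2)+\eta\ =\ k^2-m-1+\eta\ \ge\ r+\eta.$$

Hence $\eta=0$ and $r'=r$, as required.

Since $g\ge0$ is valid for $N^r(P(G))$, it has a representation (1) in which all $a_e,b_e$ are non-negative on $N^{r-1}(P(G))$. Each term of this representation is non-negative at all matchings, and therefore vanishes at all matchings of size $k$.

*Claim 2.* If $e$ is not forced, then $(1-x_e)b_e$ vanishes at every matching. If $e$ is forced, then $x_ea_e$ vanishes at every matching.

If $e$ is not forced, let $G':=G-e$, let $\iota$ be the deletion map, and put $h:=b_e\circ\iota$. If $e=uv$ is forced, let $G':=G-u-v$, let $\iota$ be the shortcut map, which sets $x_e=1$, and put $h:=a_e\circ\iota$.

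In both cases $G'$ is Hamiltonian, and $g\circ\iota\ge0$ is the blossom inequality on its whole vertex set. This inequality has rank at least $r$, by induction in the first case and by Claim 1 in the second.

The function $h$ vanishes at all maximum matchings of $G'$. By Lemma 2(b), $h=\beta\,(g\circ\iota)$ for some $\beta$, and evaluation at the empty matching gives $\beta\ge0$. By Lemma 1, $h\ge0$ on $N^{r-1}(P(G'))$. A positive $\beta$ would thus contradict the bound on the rank. So $h=0$, which proves the claim.

Now let $Z:=\{i:e_i\text{ is forced}\}$ and restrict (1) to matchings of $C$. A chord $e$ is never forced and has $x_e=0$, so both of its terms disappear. By Claim 2, what remains has the form (4). Apply Lemma 3, and rotate the labels so that $j=2$. Then

$$e_2,e_1,\dots,e_{3-k}\text{ are forced},\qquad e_4\text{ is not forced}.\tag{10}$$

Since $e_1$ and $e_2$ are forced, Claim 1 gives $v_0v_3,\ v_1v_4\in E$. Replace the segment $v_0v_1v_2v_3v_4$ of $C$ by $v_0v_3v_2v_1v_4$. The result is a Hamiltonian cycle avoiding $e_0$. If $k\ge3$, this contradicts (10).

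If $k=2$, every Hamiltonian cycle contains the path $v_1v_2v_3$. It must then contain the edge joining the two remaining vertices, which is $e_4=v_4v_0$. This again contradicts (10). □

**Corollary 3.** *For every $n\ge2k+1$, a blossom inequality of order $k$ has $N$-rank exactly $k^2$ with respect to $P(K_n)$. For $n\ge3$, exactly $\lfloor(n-1)/2\rfloor^2$ rounds of matrix cuts are needed to obtain the matching polytope from $P(K_n)$.*

*Proof.* Extension by zeros is a literal map from $P(K_{2k+1})$ into $P(K_n)$. Combine Theorem 2, Lemma 1 and Proposition 1, and use Edmonds' description [5] for the second statement. □

Theorem 2 is tight for every positive value of its bound. Add $j$ edges to $K_{k,k+1}$, where $1\le j\le k^2$, with at least one of them in the larger side. The graph is Hamiltonian and has $k^2-j$ non-edges. Its blossom inequality therefore has $N$-rank at least $j$, and the proof of Proposition 1 gives equality.

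## 4. When linearly many rounds suffice

Although each class alone can require $k^2$ rounds, the two complement each other.

**Proposition 2.** *Starting from $P(K_n)$, apply $D$ and $N$ alternately, beginning with $D$. After $2k-1$ rounds, all blossom inequalities of order $k$ are valid.*

*Proof.* Proposition 1 covers $k=1$. Let $k\ge2$, and suppose that the current relaxation $K$ satisfies all blossom inequalities of order $k-1$. Take $|S|=2k+1$ and $v\in S$, and put $g:=k-x(E(S))$ and $s:=1-x(\delta(v))$.

For each edge $e=vw$, we have $g\ge0$ on $K\cap\{x_e=1\}$. If $w\in S$, this follows from the blossom inequality on $S\setminus\{v,w\}$. Otherwise it follows from the degree constraints on $S\setminus\{v\}$. Thus $a_e:=g+M(1-x_e)$ is non-negative on $K$ for large $M$.

With $\mu:=|E(S)|-k$ we have $g+\mu=\sum_{f\in E(S)}(1-x_f)$. At all 0-1 points, therefore,

$$g+\mu s=\sum_{e\in\delta(v)}x_e\,a_e+\sum_{f\in E(S)}(1-x_f)\,s.$$

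So $g+\mu s\ge0$ is a matrix cut, and $g\ge0$ holds on $N(K)\cap\{s=0\}$. Where $s=1$, it holds by the degree constraints on $S\setminus\{v\}$. Hence it is valid for $D(N(K))$. □

The next result shows that, for $k\ge4$, Corollary 1 needs some assumption on $n$.

**Proposition 3.** *With respect to $P(K_{2k+1})$, the blossom inequality of order $k$ has $D$-rank at most $3k$.*

*Proof.* For $F\subseteq V$, let $P_F$ be the face on which every vertex outside $F$ has degree one. The operator $D$ commutes with restriction to a face of $P(K_{2k+1})$, because a convex combination with positive weights lies in a face only if all its points do.

First, $D^k(P_\emptyset)=\emptyset$. This is trivial for a single vertex. For $k\ge1$, each face $P_\emptyset\cap\{x_e=1\}$ is a copy of the corresponding polytope for $k-1$, and so is empty after $k-1$ rounds. The next round imposes $x_e=0$ for all $e$, which is incompatible with the degree equations.

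The same reasoning, applied to the edges at $v$, shows that $x(\delta(v))=0$ on $D^k(P_{\{v\}})$. This implies the blossom inequality.

For $|F|\ge2$, use the disjunction on the degree of some $w\in F$. The blossom inequality is already valid where that degree is zero, and the other side is $P_{F\setminus\{w\}}$. By induction, the rank on $P_F$ is at most $k+|F|-1$. Take $F=V$. □

## 5. Conclusion

In $K_n$, a blossom inequality of order $k$ requires exactly $k^2$ rounds of matrix cuts. If $n\ge4k+2$, it also requires exactly $k^2$ rounds of natural split cuts. In these ranges, neither class reaches it sooner than convexifying one edge at a time. Alternating them, on the other hand, takes at most $2k-1$ rounds.

We have not determined the natural split rank for $2k+1\le n<4k+2$. Doing so would close the gap, a factor of about four, in the first part of Corollary 2. It would also be interesting to know whether the $L$-rank and the $N$-rank of a blossom inequality with respect to $P(G)$ agree for every graph $G$.

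## References

[1] N.E. Aguilera, S.M. Bianchi & G.L. Nasini, "Lift and project relaxations for the matching and related polytopes", *Discr. Appl. Math.*, vol. 134, pp. 193–212, 2004.

[2] E. Balas, S. Ceria & G. Cornuéjols, "A lift-and-project cutting plane algorithm for mixed 0-1 programs", *Math. Program.*, vol. 58, pp. 295–324, 1993.

[3] A. Caprara & A.N. Letchford, "On the separation of split cuts and related inequalities", *Math. Program.*, vol. 94, pp. 279–294, 2003.

[4] W. Cook & S. Dash, "On the matrix-cut rank of polyhedra", *Math. Oper. Res.*, vol. 26, pp. 19–30, 2001.

[5] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices", *J. Res. Nat. Bur. Standards B*, vol. 69, pp. 125–130, 1965.

[6] M.X. Goemans & L. Tunçel, "When does the positive semidefiniteness constraint help in lifting procedures?", *Math. Oper. Res.*, vol. 26, pp. 796–815, 2001. Cited in the version arXiv:math/0006036.

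[7] L. Lipták & L. Tunçel, "The stable set problem and the lift-and-project ranks of graphs", *Math. Program.*, vol. 98, pp. 319–353, 2003.

[8] L. Lovász & A. Schrijver, "Cones of matrices and set-functions and 0-1 optimization", *SIAM J. Optim.*, vol. 1, pp. 166–190, 1991.

[9] C. Mathieu & A. Sinclair, "Sherali–Adams relaxations of the matching polytope", *Proc. 41st ACM Symposium on Theory of Computing*, pp. 293–302, 2009.

[10] O. Ore, "Note on Hamilton circuits", *Amer. Math. Monthly*, vol. 67, p. 55, 1960.

[11] W.R. Pulleyblank & J. Edmonds, "Facets of 1-matching polyhedra", in *Hypergraph Seminar*, Lecture Notes in Math., vol. 411, pp. 214–242, Springer, 1974.

[12] T. Rothvoss, "The matching polytope has exponential extension complexity", *J. ACM*, vol. 64, article 41, 2017.

[13] T. Stephen & L. Tunçel, "On a representation of the matching polytope via semidefinite liftings", *Math. Oper. Res.*, vol. 24, pp. 1–7, 1999.
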